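# A Short Proof of the Weak Error Bound for Stochastic Gradient Langevin Dynamics by using Brownian Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Sato and Nakagawa (2014) says that stochastic gradient Langevin dynamics (SGLD) with constant stepsize $\epsilon$ has weak error $\mathcal O(\epsilon)$. We give a short proof that uses neither the Itô formula nor the Feynman–Kac formula. Brownian scaling supplies the regularity that is needed, and an antiderivative turns the remaining one-step error into an earlier weak error. For the SGLD algorithm, a Lipschitz drift and one derivative of the test function suffice. For an arbitrary diffusion function, the printed statement is false, and we prove it with less smoothness than the original argument tacitly uses. We also recover the strong error bound in a sharper form.

## 1. Introduction

The SGLD algorithm (Welling & Teh, 2011) simulates Langevin dynamics with mini-batch gradients. Sato and Nakagawa (2014, Theorem 6) state that its error in expectations is $\mathcal O(\epsilon)$ over a fixed time interval, as it is with exact gradients.

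Their proof follows the method of Talay and Tubaro (1990). It passes to the Kolmogorov backward equation and applies the Itô formula twice. This requires bounds on four derivatives of the solution, which the stated assumptions do not provide. The expansions of Chen et al. (2015) and Vollmer et al. (2016) also rest on higher derivatives. Li and Wang (2025) estimate relative entropy and Fisher information, assuming that the drift has a Lipschitz derivative.

First-order bounds for a merely Lipschitz drift are recent. Pedrotti and Whalley (2026) treat exact gradients by spectral calculus and a discrete Poisson equation. Paulin and Whalley (2026) and Xiong and Rao (2026) add gradient noise by Gaussian coupling inequalities. These results hold in every dimension and control the long-run bias, but they assume a strongly log-concave target.

**Contributions:** We prove the weak error bound from two observations.

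(1) By Brownian scaling, the law of the diffusion is Lipschitz in $\sqrt t$. In one dimension, this already bounds the second derivative of its semigroup.

(2) The only troublesome part of the one-step error is, up to a remainder, the increment of a Lipschitz function. It is therefore controlled by the weak error at the preceding time.

For SGLD, the proof never differentiates the stochastic flow and solves no backward or Poisson equation. We know of no earlier proof under these assumptions.

Several ingredients are classical. The telescoping sum is Lindeberg's replacement argument, which is standard in weak error analysis. Changing time to estimate derivatives is an old device; see, e.g., Krylov (2004). Alfonsi et al. (2014) apply a Gronwall argument to the Wasserstein distance between a diffusion and its Euler scheme. Like the original theorem, our analysis is one-dimensional.

## 2. Stochastic Gradient Langevin Dynamics (SGLD)

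Let $a$ be the derivative of the log posterior and let $W$ be a Wiener process. Fix $T>0$ and put $\epsilon=T/N$, $t_k=k\epsilon$ and $\Delta W_k=W(t_{k+1})-W(t_k)$. The update is

$$\tilde\theta_{k+1}=\tilde\theta_k+\epsilon\big(a(\tilde\theta_k)+\xi_k\big)+b(\tilde\theta_k)\Delta W_k, \tag{1}$$

where $\xi_k$ is the error of the mini-batch gradient. The SGLD algorithm has $b\equiv\sqrt2$. Sato and Nakagawa also allow a nonconstant $b$, and so do we.

## 3. Review of Itô Process

### 3.1. Itô Process

The update (1) is compared with

$$d\theta(t)=a(\theta(t))\,dt+b(\theta(t))\,dW(t). \tag{2}$$

**Assumption 1.** *The functions $a$ and $b$ are Lipschitz, and $\tilde\theta_0=\theta(0)$ is bounded.*

Write $\theta^x$ for the solution started at $x$, and put $P_tf(x)=\mathbb E f(\theta^x(t))$. Let $\langle x\rangle=1+|x|$ and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Constants $C$ may change from line to line, but never depend on $\epsilon$, on $x$, or on the times in $[0,T]$ under consideration.

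We use only these textbook facts (Kloeden & Platen, 1992). Equation (2) has a solution, unique pathwise and in law, which is Markov and has moments of all orders, bounded on $[0,T]$. Itô integrals of square-integrable processes have mean zero and satisfy the Itô isometry and

$$\Big\|\int_0^t\beta\,dW\Big\|_q^2\le C_q\int_0^t\|\beta(s)\|_q^2\,ds,\qquad q\ge2. \tag{3}$$

### 3.2. Basic Estimate

**Lemma 1** (Gronwall estimate)**.** *Let $q\ge 2$, $r\ge0$, and let $V(t)=R(t)+\int_0^t\alpha\,ds+\int_0^t\beta\,dW$ on $[0,S]$. Suppose that $m(t)=\sup_{s\le t}\|V(s)\|_q$ is finite and*

$$\|R(t)\|_q\le Kr,\qquad \|\alpha(t)\|_q+\|\beta(t)\|_q\le K\big(r+m(t)\big).$$

*Then $m(S)\le Cr$, where $C$ depends only on $q$, $K$ and $S$.*

*Proof.* By (3) and the Cauchy–Schwarz inequality, $m(t)^2\le Cr^2+C\int_0^tm(s)^2ds$. Apply Gronwall's inequality. ∎

Lemma 1 with $r=\langle x\rangle$, followed by (3), gives

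$$\|\theta^x(t)\|_q\le C\langle x\rangle,\qquad \|\theta^x(t)-\theta^x(s)\|_q\le C\langle x\rangle|t-s|^{1/2}. \tag{4}$$

## 4. Analysis of SGLD Algorithm by using Brownian Scaling

### 4.1. Problem Setting

Let $W$ be a Wiener process for a filtration $(\mathcal F_t)$, with $\theta(0)$ being $\mathcal F_0$-measurable. Each mini-batch is unbiased and is drawn before the next Gaussian increment.

**Assumption 2.** *The noise $\xi_k$ is square integrable and $\mathcal F_{t_k}$-measurable, and $\mathbb E[\xi_k\mid\tilde\theta_k,\xi_0,\dots,\xi_{k-1}]=0$.*

We make two conditions of the original paper precise. First, it assumes a noise moment of an unspecified order $\ell\ge2$. We use the uniform form

$$\|\xi_k\|_\ell\le C\big(1+\|\tilde\theta_k\|_\ell\big)\quad\text{for all }k\text{ and }N. \tag{5}$$

This holds if the $\ell$-th moments of the noise are bounded. It holds for every $\ell$ if each per-datum gradient grows at most linearly. The order $\ell$ has to depend on the growth of the test function $h$, since otherwise $\mathbb Eh(\tilde\theta_N)$ need not exist.

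Second, polynomial growth of a differentiable function includes that of its derivatives, as in Kloeden and Platen (1992).

### 4.2. Strong and Weak Convergence of SGLD

Assumptions 1 and 2 are in force from now on.

**Theorem 1** (Strong error)**.** *With $\sigma^2=\max_k\mathbb E\xi_k^2$,*

$$\mathbb E|\theta(T)-\tilde\theta_N|^2\le C\epsilon(1+\sigma^2).$$

Appendix A proves this by the usual synchronous coupling (cf. Dalalyan & Karagulyan, 2019). It implies the bound $\mathcal O(\epsilon+\sigma^2)$ of Sato and Nakagawa's Theorem 5. It also shows that SGLD does converge strongly when $\sigma$ stays bounded, contrary to their interpretation of that bound.

**Theorem 2** (Weak error)**.** *Let $h$ be continuously differentiable with $|h'(x)|\le C\langle x\rangle^p$, where $p\ge0$ is an integer. Then*

$$|\mathbb Eh(\theta(T))-\mathbb Eh(\tilde\theta_N)|\le C\epsilon$$

*in each of the following cases.*

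*(i) (SGLD) $b$ is a nonzero constant, and (5) holds with $\ell=p+3$.*

*(ii) (General $b$) $a$, $b$ and $h$ are $C^3$ with derivatives of polynomial growth, and (5) holds for a sufficiently large $\ell$, determined by the growth exponents.*

Appendix B contains the proof. If $a$, $b$ and the derivatives named in the theorem are bounded, all weights $\langle x\rangle$ drop out of the error estimates, and $\ell=2$ suffices in both cases.

### 4.3. Scope of the Weak Error Bound

The original theorem is printed for all Lipschitz $a,b$ and all $C^1$ functions $h$ of polynomial growth. In that generality it is false. Take $b=0$, $\theta(0)=0$ and independent fair signs $\xi_k=\pm1$, and put $S_k=\sum_{i<k}\xi_i$. In both examples below, $\theta(t)\equiv0$.

- Let $a=0$ and $h(x)=|x|^{3/2}$. Then $\mathbb Eh(\tilde\theta_N)=(T\epsilon)^{3/4}\,\mathbb E|S_N/\sqrt N|^{3/2}$, which has exact order $\epsilon^{3/4}$.
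- Let $a(x)=|x|$ and $h(x)=x$. Then $\tilde\theta_k\ge\epsilon S_k$, so $\mathbb E\tilde\theta_N=\epsilon\sum_{k<N}\mathbb E|\tilde\theta_k|\ge\epsilon^2\sum_{k<N}\mathbb ES_k^+$. This lower bound has order $\sqrt\epsilon$.

Thus, if $b$ is unrestricted, both $h$ and $a$ need more smoothness. The original proof uses such smoothness, because it invokes a Feynman–Kac formula stated for smooth bounded functions. Case (ii) covers that setting. Case (i) shows that the SGLD algorithm itself needs no extra smoothness. We make no claim for nonconstant $b$ outside case (ii).

## 5. Conclusion

Brownian scaling, Taylor's formula and Gronwall's inequality suffice for the finite-time analysis of one-dimensional SGLD with a Lipschitz drift.

- The weak error is $\mathcal O(\epsilon)$ for test functions with one derivative of polynomial growth.
- The root mean square error is $\mathcal O(\sqrt\epsilon)$, so gradient noise does not prevent strong convergence.

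## A. Proof of Theorem 1

Interpolate (1) on $[t_k,t_{k+1}]$ by

$$\tilde\theta(t)=\tilde\theta_k+(t-t_k)\big(a(\tilde\theta_k)+\xi_k\big)+b(\tilde\theta_k)\big(W(t)-W(t_k)\big). \tag{6}$$

We apply Lemma 1 to $V=\tilde\theta-\theta$ with $q=2$ and $R(t)=\int_0^t\xi_{\lfloor s/\epsilon\rfloor}ds$. The $\xi_k$ are orthogonal, so $\|R(t)\|_2^2\le T\epsilon\sigma^2$. For $t_k\le t<t_{k+1}$, (4) gives

$$\|a(\tilde\theta_k)-a(\theta(t))\|_2+\|b(\tilde\theta_k)-b(\theta(t))\|_2\le C\big(m(t)+\sqrt\epsilon\big).$$

Hence the lemma applies with $r=\sqrt\epsilon\,(1+\sigma)$. ∎

## B. Proof of Theorem 2

Sections B.1–B.3 prove case (i). Section B.4 is needed only for case (ii).

Let $\mathcal H$ be the set of locally Lipschitz functions $f$ with $|f'(x)|\le\langle x\rangle^p$ almost everywhere. Such functions satisfy

$$|f(x)-f(y)|\le(\langle x\rangle+\langle y\rangle)^p|x-y|. \tag{7}$$

We write $f\in C\mathcal H$ if $f/C\in\mathcal H$.

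### B.1. Brownian Scaling

**Lemma 2.** *Let $b$ be a nonzero constant. Uniformly over $f\in\mathcal H$ and $s,t\in[0,T]$,*

$$P_tf\in C\mathcal H,\qquad |P_tf(x)-P_sf(x)|\le C\langle x\rangle^{p+1}|\sqrt t-\sqrt s|. \tag{8}$$

*For $0<t<T$, the derivative $(P_tf)'$ is locally Lipschitz, and almost everywhere*

$$|(P_tf)''(x)|\le C\langle x\rangle^{p+1}/\sqrt t. \tag{9}$$

*Proof.* By Brownian scaling, $\theta^x(t)$ has the law of $V^{t,x}(1)$, where

$$V^{t,x}(\tau)=x+\sqrt t\,bW(\tau)+t\int_0^\tau a(V^{t,x}(v))\,dv.$$

Lemma 1 gives $\|V^{t,x}(\tau)\|_q\le C\langle x\rangle$ for $\tau\le1$. Subtract the equations for $V^{t,x}$ and $V^{s,y}$. Since $|t-s|\le2\sqrt T|\sqrt t-\sqrt s|$, the same lemma gives

$$\|V^{t,x}(1)-V^{s,y}(1)\|_2\le C\big(|x-y|+\langle x\rangle|\sqrt t-\sqrt s|\big).$$

Now (8) follows from (7) and the Cauchy–Schwarz inequality.

Next let $u=P_tf$ and $0<\delta\le T-t$. The difference $\theta^x(\delta)-x-bW(\delta)=\int_0^\delta a(\theta^x(s))ds$ has $L^2$ norm at most $C\delta\langle x\rangle$. The two parts of (8) therefore give

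$$|\mathbb Eu(x+bW(\delta))-u(x)|\le C\delta\langle x\rangle^{p+1}+|P_{t+\delta}f(x)-P_tf(x)|\le C\delta\langle x\rangle^{p+1}/\sqrt t.$$

As $\delta\to0$, the quotient $\big(\mathbb Eu(\cdot+bW(\delta))-u\big)/\delta$ tends to $b^2u''/2$ as a distribution. To see this, move the Gaussian convolution onto a test function and use Taylor's formula. Hence $|\int u\varphi''|\le Ct^{-1/2}\int\langle x\rangle^{p+1}|\varphi|$ for all $\varphi\in C_c^\infty$. By $L^1$–$L^\infty$ duality, $u''$ is a function satisfying (9). ∎

### B.2. One Step

Lemma 1, applied to (6) with $r=1$ and the bound (5), gives

$$\|\tilde\theta_k\|_\ell+\|\xi_k\|_\ell\le C. \tag{10}$$

The finiteness required by the lemma follows by induction on $k$.

Fix $1\le n\le N$ and $f\in\mathcal H$. For $k<n$, put

$$j=n-k-1,\qquad u=P_{t_j}f,\qquad y=\tilde\theta_k.$$

Let $Z(s)$, $0\le s\le\epsilon$, solve (2) from $Z(0)=y$, driven by $W(t_k+s)-W(t_k)$. By the Markov property,

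$$e_k:=\mathbb E\big[u(\tilde\theta_{k+1})-u(Z(\epsilon))\big]=\mathbb EP_{t_j}f(\tilde\theta_{k+1})-\mathbb EP_{t_{j+1}}f(\tilde\theta_k).$$

These terms telescope:

$$\mathbb Ef(\tilde\theta_n)-\mathbb Ef(\theta(t_n))=\sum_{k<n}e_k. \tag{11}$$

We have $\tilde\theta_{k+1}-Z(\epsilon)=\epsilon\xi_k-A-M$, where

$$A=\int_0^\epsilon\big(a(Z(s))-a(y)\big)ds,\qquad M=\int_0^\epsilon\big(b(Z(s))-b(y)\big)dW(t_k+s).$$

By (4), (10) and (3),

$$\|Z(s)-y\|_\ell\le C\sqrt\epsilon,\qquad\|\tilde\theta_{k+1}-Z(\epsilon)\|_\ell\le C\epsilon. \tag{12}$$

For the last step, (7) and (12) give $|e_{n-1}|\le C\epsilon$.

For every other step, $0<t_j<T$. Expand $u$ to first order at $Z(\epsilon)$. By (9), (12) and Hölder's inequality with $\ell=(p+1)+2$, the remainder has mean absolute value at most $C\epsilon^2/\sqrt{t_j}$. The noise drops out of the linear term, because conditioning on $\mathcal F_{t_k}$ and using Assumption 2 gives

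$$\mathbb E[\xi_ku'(Z(\epsilon))]=\mathbb E[\xi_k\,(P_\epsilon u')(y)]=0.$$

Thus

$$|e_k|\le\big|\mathbb E[u'(Z(\epsilon))(A+M)]\big|+C\epsilon^2/\sqrt{t_j}. \tag{13}$$

### B.3. The SGLD Algorithm

In case (i), $M=0$. Define

$$d_k=\sup_{g\in\mathcal H}|\mathbb Eg(\tilde\theta_k)-\mathbb Eg(\theta(t_k))|,\qquad H(x)=\int_0^xu'(z)a'(z)\,dz.$$

Here $a'$ exists almost everywhere and is bounded, so $H\in C\mathcal H$ by (8). The key identity is

$$u'(Z(\epsilon))\big(a(Z(s))-a(y)\big)=H(Z(s))-H(y)+\int_y^{Z(s)}\big(u'(Z(\epsilon))-u'(z)\big)a'(z)\,dz. \tag{14}$$

Put $D=|Z(s)-y|+|Z(\epsilon)-y|$. By (9), the last integral is at most $CD^2(\langle y\rangle+D)^{p+1}/\sqrt{t_j}$ in absolute value. By (12), the mean of this bound is at most $C\epsilon/\sqrt{t_j}$.

The increment $H(Z(s))-H(y)$ has mean $\mathbb Eg(\tilde\theta_k)$, where $g=P_sH-H\in C\mathcal H$. Replacing $\tilde\theta_k$ by $\theta(t_k)$ changes this mean by at most $Cd_k$. After the replacement, (8) gives

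$$|\mathbb Eg(\theta(t_k))|=\big|\mathbb E(P_{t_k+s}H-P_{t_k}H)(\theta(0))\big|\le C\big(\sqrt{t_{k+1}}-\sqrt{t_k}\big).$$

Integrating (14) over $s\in[0,\epsilon]$ and using (13), we obtain

$$|e_k|\le C\epsilon\Big(d_k+\sqrt{t_{k+1}}-\sqrt{t_k}+\frac{\epsilon}{\sqrt{t_j}}\Big),\qquad k<n-1.$$

Insert this into (11). The square roots telescope, and $\sum_{j=1}^N\epsilon/\sqrt{t_j}\le2\sqrt T$. Taking the supremum over $f\in\mathcal H$ yields

$$d_n\le C\epsilon+C\epsilon\sum_{k<n}d_k,\qquad d_0=0.$$

By induction, $d_N\le C\epsilon(1+C\epsilon)^N\le Ce^{CT}\epsilon$. Since $h\in C\mathcal H$, case (i) follows. ∎

### B.4. General Diffusion Function

In case (ii), the following classical fact replaces Lemma 2.

**Lemma 3.** *Under (ii), $(P_th)''$ exists and is locally Lipschitz. The first three derivatives of $P_th$ are bounded by a fixed polynomial in $|x|$ for all $t\le T$, the third almost everywhere.*

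*Proof.* Let $Y^x$ be the scheme (6) on $[0,t]$, with $N'$ steps, initial value $x$ and $\xi_k=0$. Differentiating its recursion shows that $J_i=\partial_x^iY^x$ satisfies

$$dJ_i=\big(a'(Y^x)J_i+\alpha_i\big)ds+\big(b'(Y^x)J_i+\beta_i\big)dW,\qquad J_i(0)=\mathbf 1_{\{i=1\}},$$

with integrands evaluated at the preceding grid point. Here $\alpha_1=0$, $\alpha_2=a''J_1^2$ and $\alpha_3=3a''J_1J_2+a'''J_1^3$, and $\beta_i$ is defined likewise from $b$.

Since $a'$ and $b'$ are bounded, Lemma 1 applies successively to $Y^x,J_1,J_2,J_3$. It bounds each of their $L^q$ norms by a polynomial in $|x|$, uniformly in $N'$ and $t$. For fixed $N'$, these variables are dominated by polynomials in $|x|$ and the $|\Delta W_k|$, so we may differentiate $\mathbb Eh(Y^x(t))$ three times under the expectation. This gives the asserted bounds for $\mathbb Eh(Y^x(t))$. As $N'\to\infty$, this function tends to $P_th(x)$ by Theorem 1 and (7). The bounds pass to the limit by the Arzelà–Ascoli theorem. ∎

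For large $\ell$, Section B.2 now applies with $f=h$ and $n=N$. It remains to bound the expectation in (13).

Condition on $y$, and let $\mathcal O(\epsilon^\gamma)$ denote a quantity whose conditional $L^q$ norms are at most $\epsilon^\gamma$ times a polynomial in $|y|$. Then $A=\mathcal O(\epsilon^{3/2})$ and $M=\mathcal O(\epsilon)$. The increment $Z(s)-y$ is $\mathcal O(\sqrt\epsilon)$ and has conditional mean $\mathcal O(\epsilon)$. By Taylor's formula, $a(Z(s))-a(y)$ and $b(Z(s))-b(y)$ also have conditional mean $\mathcal O(\epsilon)$. Hence, using the Itô isometry for the second estimate,

$$\mathbb E[A+M\mid y]=\mathcal O(\epsilon^2),\qquad\mathbb E[(A+M)\Delta W_k\mid y]=\mathcal O(\epsilon^2).$$

Since $Z(\epsilon)-y=b(y)\Delta W_k+\mathcal O(\epsilon)$, Lemma 3 gives

$$u'(Z(\epsilon))=u'(y)+u''(y)b(y)\Delta W_k+\mathcal O(\epsilon).$$

Multiply by $A+M$ and take expectations, using (10). The expectation in (13) is then at most $C\epsilon^2$ in absolute value. Summing in (11) proves case (ii). ∎
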